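# THE MEMORY COST OF EMBEDDING SAFETY CONSTRAINTS IN TRANSFERABLE REWARDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Safety knowledge inferred from an expert can be stored as explicit constraints or as a correction added to the task reward. Corrections are convenient, but they can become unsafe when the reward or the dynamics change. We determine when a correction can transfer and what this costs. The correction may keep a finite memory that the agent observes. We call it ε-transferable if maximizing the corrected reward is ε-safe and ε-optimal in every finite environment whose optimal constrained policy satisfies a given mixing bound. Fix any satisfiable finite system of expected-cost constraints on finitely many event labels. For sufficiently long horizons, the least number of memory states is $\varepsilon^{-\kappa}$, up to polylogarithmic factors that depend on the system. Here $\kappa$ is an explicit rank of the constraints that can bind together. It vanishes exactly for hard constraints, which need no memory, and it can equal the number of constraints. The lower bound holds at every discount factor, even if the correction knows the dynamics, in an environment whose size grows with $1/\varepsilon$. We also show that, for long horizons, inferring a transferable correction is statistically equivalent to inferring the feasible set, up to constant factors in ε.

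## 1 INTRODUCTION

An agent in a safety-critical task must often respect constraints that nobody has written down. Inverse Constrained Reinforcement Learning (ICRL) infers them from demonstrations and then solves a constrained control problem (Scobee & Sastry, 2020; Malik et al., 2021). Inverse Reward Correction (IRC) learns a term that is added to the task reward, so that an unconstrained solver can be used afterwards (Hugessen et al., 2024).

Anonymous (2024) compared the two approaches and asked whether constraint signals can be embedded in rewards. That work obtained a smaller sample complexity bound for IRC. It also gave conditions under which a correction that explains the source expert is unsafe in a target environment. These conditions concern particular Markov corrections, and they leave a more basic question open: *Is there any reward correction that can replace the constraints across environments, and how large must it be?*

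We answer this question for corrections with observable memory, which turn a constrained problem into an ordinary Markov decision process (MDP) on an augmented state space. We take two perspectives.

**Memory Complexity.** A correction could record the accumulated costs, but this record grows with the horizon. One might hope to do far better by monitoring a random constraint, by keeping a sketch of the costs, or by exploiting known dynamics. We show that randomization removes the dependence on the horizon. None of these devices removes an exponential dependence on the rank of the binding constraints.

**Training Efficiency.** A correction that transfers implicitly describes which behaviors are feasible. We show that this description can be extracted without further data.

**Contributions.**

- We define the *binding rank* $\kappa$ of a finite constraint system. For mixing environments and long horizons, $\varepsilon^{-\kappa+o(1)}$ memory states are necessary and sufficient for ε-transferability (Theorem 4.1). No similarity between environments and no Slater condition is assumed.
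- We show that $\kappa=0$ exactly when the constraints amount to forbidding certain labels. A Markov correction then transfers (Proposition 4.2). Otherwise, the required memory is unbounded as $\varepsilon\to0$.
- In the same setting, the worst case over $k$ constraints is $k\log_2(1/\varepsilon)$ bits, up to doubly logarithmic terms per constraint (Theorem 4.3). The lower bounds persist when only the reward changes and the correction knows everything else (Theorem 4.8).
- For long horizons, transferable corrections and estimates of the feasible set can be converted into each other without samples (Proposition 5.1).

## 2 RELATED WORK

**Constraints versus Rewards.** Markov rewards cannot express every task (Abel et al., 2021), and constrained objectives can violate the axioms that characterize reward maximization (Bowling et al., 2023). Lindner et al. (2024, Propositions 1 and 2) show that inferred rewards can admit unsafe optimal policies, and that two constrained experts need not share a Markov penalty. Calvo-Fullana et al. (2021) give a related obstruction for Lagrangian rewards. These results do not quantify how much memory overcomes the obstruction.

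**State Augmentation.** Our corrections are reward machines (Toro Icarte et al., 2022) with random transitions. The closest positive result is that of Calvo-Fullana et al. (2021). They append real Lagrange multipliers to the state and execute the policy that is optimal for the current multipliers. Our agent also plans for its effect on future memory, so the correction must withstand manipulation. Other methods append accumulated costs (Sootla et al., 2022; Jiang et al., 2023; McMahan & Zhu, 2024). Exponential memory bounds are known for strategies in multi-objective games (Chatterjee & Doyen, 2016). To our knowledge, no earlier work determines the memory of the reward itself in our setting.

**Origins of the Tools.** The upper bound builds on virtual queues (Neely, 2010), probabilistic counting (Morris, 1978), exponential drift bounds (Hajek, 1982), and averaging through the Poisson equation (Benveniste et al., 1990). Allocating precision by direction resembles data-rate arguments in control (Nair & Evans, 2004). The lower bound uses the equal-volume power diagrams of Aurenhammer et al. (1998) and a standard Brunn–Minkowski symmetrization.

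## 3 PRELIMINARIES AND PROBLEM FORMULATION

**Notation.** We write $[k]=\{1,\dots,k\}$, and $\Delta^{\mathcal X}$ for the distributions on $\mathcal X$. The support function of a compact set $K$ is $h_K(u)=\max_{\theta\in K}\theta\cdot u$. We set $\operatorname{sign}(0)=0$.

**Constraints.** Let $\mathcal X$ be a set of $n$ event labels and let $c:\mathcal X\to[-1,1]^k$ collect $k$ costs, with the thresholds already subtracted. The slacks and the feasible set are

$$\sigma_j(\nu)=-\sum_x\nu_xc_j(x),\qquad \mathcal V=\{\nu\in\Delta^{\mathcal X}:\sigma_j(\nu)\ge0\ \text{for all } j\}.$$

We assume $\mathcal V\neq\varnothing$. For $J\subseteq[k]$ and $I\subseteq\mathcal X$, let $c_{J,I}$ be the matrix $(c_j(x))_{j\in J,x\in I}$, and let $c_J(x)=(c_j(x))_{j\in J}$.

**Constrained Markov Decision Process.** An environment $(\mathcal S,\mathcal A,P,r,\mu_0)$ has finite state and action spaces, a reward $r\in[0,1]^{\mathcal S\times\mathcal A}$, and an initial distribution $\mu_0$. The kernel $P(x,s'\mid s,a)$ produces a label and a next state. Costs on state-action pairs are covered by using the cost vector as the label. For a discount factor $\gamma\in[0,1)$, define

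$$J_r(\pi)=(1-\gamma)\,\mathbb E_\pi\sum_{t\ge0}\gamma^tr(s_t,a_t),\qquad \nu^\pi_x=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr\nolimits_\pi(x_t=x).$$

The constrained optimum is $\mathrm{OPT}(r)=\max\{J_r(\pi):\nu^\pi\in\mathcal V\}$. Whenever the problem is feasible, a stationary policy attains it (Altman, 1999).

**Definition 3.1.** (*Correction with memory*). A correction with $m$ states consists of a set $\mathcal Z$ of size $m$, an initial state $z_0$, a kernel $T(z'\mid z,x)$, and a real function $\Delta r(z,x)$. The *corrected MDP* has state $(z,s)$ and reward $r(s,a)+\Delta r(z,x)$. A Markov correction has $m=1$. An *informed* correction is designed for one fixed $(\mathcal S,\mathcal A,P,\mu_0)$, and its $T$ and $\Delta r$ may also depend on $(s,a)$.

**Definition 3.2.** (*Mixing*). For a stationary policy, let $V_x(s)$ be the expected discounted number of occurrences of label $x$ from state $s$. The policy is *τ-mixing* if $|V_x(s)-V_x(s')|\le\tau$ for all $x,s,s'$. An environment is τ-mixing if it is feasible and has a τ-mixing optimal constrained policy.

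A policy whose chain has mixing time $t_{\rm mix}$ satisfies this condition with $\tau=O(t_{\rm mix})$ at every $\gamma$.

**Definition 3.3.** (*ε-transferability*). A correction *succeeds* in an environment if every optimal policy $\hat\pi$ of the corrected MDP satisfies

$$J_r(\hat\pi)\ge\mathrm{OPT}(r)-\varepsilon,\qquad \sigma_j(\nu^{\hat\pi})\ge-\varepsilon\quad\text{for all }j.$$

Given $\tau$ and $\gamma$, it is *ε-transferable* if it succeeds in every τ-mixing environment. Let $m^*(\varepsilon)$ be the least number of states of such a correction.

Throughout, $\tau\ge1$ and $0<\varepsilon\le1/2$.

**Definition 3.4.** (*Binding rank*). With $J(\nu)=\{j:\sigma_j(\nu)=0\}$, let

$$\kappa=\max_{\nu\in\mathcal V}\ \operatorname{rank}\,c_{J(\nu),\,\operatorname{supp}\nu}.$$

Intuitively, $\kappa$ counts the independent costs that can fluctuate while their budgets are all exhausted. For example, suppose that each step uses one of $k$ resources or is idle. Suppose also that each resource may be used for at most a fraction $b$ of the time, where $1/b$ is not an integer. Then $\kappa=\min\{k,\lfloor1/b\rfloor\}$.

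## 4 MEMORY COMPLEXITY: A CHARACTERIZATION OF TRANSFERABLE CORRECTIONS

**Theorem 4.1.** (*Memory of transferable corrections*). For every constraint system $c$ with $\mathcal V\ne\varnothing$, there is a constant $C$, depending only on $c$, such that whenever $(1-\gamma)^{-1}\ge C\tau\varepsilon^{-11}$,

$$\frac{\varepsilon^{-\kappa}}{C\ln^{\kappa}(1/\varepsilon)}\ \le\ m^*(\varepsilon)\ \le\ C\,\varepsilon^{-\kappa}\ln^{n+2k}(1/\varepsilon).$$

The lower bound holds for every $\gamma\in[0,1)$.

The bound on the memory does not depend on the size of the environment, its mixing time, or the horizon. The next two results describe the extreme values of $\kappa$.

**Proposition 4.2.** (*Hard constraints*). We have $\kappa=0$ if and only if $\mathcal V=\Delta^{\mathcal X_0}$ for some $\mathcal X_0\subseteq\mathcal X$. In that case, the Markov correction $\Delta r(x)=-\mathbb 1(x\notin\mathcal X_0)/\varepsilon$ succeeds in every feasible environment and at every $\gamma$.

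**Theorem 4.3.** (*Explicit dependence on the number of constraints*). Under the horizon condition of Theorem 4.1, every satisfiable system of $k$ constraints has

$$m^*(\varepsilon)\le\left(\frac{33\ln(12k/\varepsilon)}{\varepsilon}\right)^k.$$

For $\mathcal X=\{\pm1\}^k$ and $c(x)=x$, at every $\gamma$,

$$m^*(\varepsilon)\ge\left(\frac1{\varepsilon\,(12+4\ln(1/\varepsilon))}\right)^k.$$

**Discussion.** Anonymous (2024) exhibits a correction for a hard constraint that fails after transfer. Proposition 4.2 shows that a larger penalty on the forbidden labels repairs such failures, up to ε. For every other constraint system and small ε, no Markov correction transfers, however many demonstrations were used to fit it. For these systems the mixing assumption cannot simply be dropped either: without it, no amount of memory suffices (Appendix A.1).

### 4.1 Constructing a Transferable Correction

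We specify the memory through rates $q(z'\mid z,x)\ge0$ and write

$$\mathcal LF(z,x)=\sum_{z'}q(z'\mid z,x)\,\big(F(z')-F(z)\big).$$

An *η-certificate* consists of such rates, a charge $p(z,x)\ge0$, functions $g_1,\dots,g_k$ on $\mathcal Z$, and a finite family $\mathcal F$ of functions on $\mathcal Z$, satisfying two conditions:

$$c_j(x)\le\eta+p(z,x)+\mathcal Lg_j(z,x)\quad\text{for all }j,z,x, \tag{1}$$

$$\text{for each }\nu\in\mathcal V\text{, some }F\in\mathcal F\text{ has }\ \mathbb E_{x\sim\nu}[p(z,x)+\mathcal LF(z,x)]\le\eta^2\ \text{ for all }z. \tag{2}$$

Condition (1) ensures that persistent violations are charged. Condition (2) ensures that feasible behavior is charged very little. Let $Q\ge1$ bound the total rate $\sum_{z'}q(z'\mid z,x)$ and all values $|g_j|$, $|F|$ and $|p+\mathcal LF|$.

**Lemma 4.4.** (*From certificates to corrections*). Given an η-certificate with $\eta\le1/4$, set $D=2nQ^2\tau/\eta^2$. Let the memory jump to $z'$ with probability $q(z'\mid z,x)/D$ and otherwise stay unchanged, and let $\Delta r=-p/\eta$. Suppose that $(1-\gamma)^{-1}\ge2QD/\eta^2$, and that an environment has a τ-mixing policy $\pi^\circ$ with $\nu^{\pi^\circ}\in\mathcal V$. Then every optimal policy $\hat\pi$ of the corrected MDP satisfies

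$$J_r(\hat\pi)\ge J_r(\pi^\circ)-3\eta,\qquad \sigma_j(\nu^{\hat\pi})\ge-3\eta\quad\text{for all }j.$$

**Counter Systems.** We obtain certificates from $R$ *modes* arranged in a cycle. Each mode has parameters $\alpha_i\in(0,1]$, an input function $v(y,x)\in\mathbb R^k$ for $y\in\mathbb Z^k$, and linear forms $g_1,\dots,g_k$ on $\mathbb R^k$. Fix $M\ge1$ and put $L_i=\lceil\ln(2M+2)/\alpha_i\rceil$.

The memory holds a mode and counters $y$ with $|y_i|<L_i$. It starts in the first mode at $y=0$, and we keep only reachable states. On label $x$, counter $i$ moves by $\operatorname{sign}(v_i)$ at rate $|v_i|$. A move that would reach $|y_i|=L_i$ is an *overflow*. It instead resets all counters to zero and advances to the next mode.

Let $o(z,x)$ be the total overflow rate. Let $G$ bound every $|g_j|$ on the boxes $|y_i|\le L_i$ of all modes, and set $p=G\,o$.

**Lemma 4.5.** (*Counter certificates*). A counter system gives an η-certificate, with $|F|\le4kGR$ for all $F\in\mathcal F$, if the following hold.

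(i) In every mode, $g_j(v(y,x))\ge c_j(x)-\eta$ for all $j,y,x$.

(ii) For each $\nu\in\mathcal V$, there are a mode and numbers $b_i\le1/\alpha_i$ such that, at all states of that mode, $\mathbb E_\nu|v_i|\le b_i$, and $\operatorname{sign}(y_i)\,\mathbb E_\nu v_i\le-\alpha_ib_i$ whenever $y_i\ne0$.

(iii) $kGR\le\eta^2M$.

One counter per constraint gives the exponent $k$. To reach the exponent $\kappa$, each mode guesses the label frequencies and the slacks up to constant factors. It then rotates the counters and gives many levels only to directions in which the noise is large relative to the slack. Every mode satisfies (1), so a wrong guess cannot be exploited. The following inequality bounds the total number of levels.

**Lemma 4.6.** (*Noise relative to slack*). There is a constant $C_0$, depending only on $c$, such that for all $\omega\in\mathcal V$, all $\eta\in(0,1]$ and all nonsingular square submatrices $c_{J,I}$,

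$$\frac{\prod_{x\in I}(\omega_x+\eta)}{\prod_{j\in J}(\sigma_j(\omega)+\eta)}\le C_0\,\eta^{-\kappa}.$$

### 4.2 A Lower Bound for Every Correction

An arbitrary correction need not contain counters. We show that differences of its optimal value functions nevertheless track the costs in expectation. This places the memory states in $\mathbb R^\kappa$, where a geometric argument applies. Let $\Theta=\{\theta\in\mathbb R^\kappa_{\ge0}:\sum_j\theta_j\le1\}$, which has volume $1/\kappa!$.

**Lemma 4.7.** (*Equal-volume cells; Aurenhammer et al., 1998*). For any $g:\mathcal Z\to\mathbb R^\kappa$ with $|\mathcal Z|=m$, there are a function $\psi:\mathcal Z\to\mathbb R$ and convex bodies $K_z\subseteq\Theta$ with $\operatorname{vol}K_z\ge1/(m\,\kappa!)$, such that

$$\psi(z')-\psi(z)\ge\theta\cdot\big(g(z')-g(z)\big)\quad\text{for all }z,z'\text{ and }\theta\in K_z.$$

Suppose $\kappa\ge1$. Choose $\nu\in\mathcal V$ attaining the binding rank, and choose $J\subseteq J(\nu)$ of size $\kappa$ such that $c_{J,\operatorname{supp}\nu}$ has full row rank. Define

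$$\chi=\inf_K\frac{\mathbb E_{x\sim\nu}\,h_K(c_J(x))}{(\kappa!\operatorname{vol}K)^{1/\kappa}},$$

where $K$ ranges over convex bodies in $\mathbb R^\kappa$. Taking $K=\Theta$ shows that $\chi\le1$.

Consider the following environment. It has $N=\lceil(4n+2\kappa\ln(1/\varepsilon))/\varepsilon^2\rceil$ states. At every step, including the first, the state is drawn uniformly and independently of the past. The actions are $\mathcal A=\mathcal X$, and the label equals the action. This environment is feasible and 1-mixing for every reward.

**Theorem 4.8.** (*Known dynamics do not help*). Fix any $\gamma\in[0,1)$. If an informed correction with $m$ states succeeds in this environment for every reward, then

$$m\ge\left(\frac{\chi}{\varepsilon\,(6+2\ln(1/\varepsilon))}\right)^{\kappa}.$$

**Lemma 4.9.** (*The constant χ*). We always have $\chi>0$. For $\mathcal X=\{\pm1\}^k$, $c(x)=x$ and uniform $\nu$, we have $\kappa=k$ and $\chi\ge1/2$. If $\mathcal X$ instead consists of the rows of a $k\times k$ Hadamard matrix and their negatives, then $\kappa=k$ and $\chi\ge1/(2\sqrt k)$.

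**Remark 4.10.** Take the Hadamard system with $\varepsilon=1/k$. The environment then has $O(k^3\log k)$ states and $2k$ actions, but the correction needs $2^{\Omega(k\log k)}$ states. Theorem 4.3 matches this up to the constant in the exponent.

## 5 TRAINING EFFICIENCY: FROM CORRECTIONS TO CONSTRAINTS AND BACK

We now compare the information carried by the two representations. Let $d_H$ be the Hausdorff distance induced by total variation.

**Proposition 5.1.** (*Equivalence of the inference problems*).

(i) An ε-transferable correction determines, without access to $c$, a compact convex set $\widehat{\mathcal V}$ with $d_H(\widehat{\mathcal V},\mathcal V)\le C_1\varepsilon$. The constant $C_1$ depends only on $c$.

(ii) A compact convex set $\widehat{\mathcal V}\subseteq\Delta^{\mathcal X}$ with $d_H(\widehat{\mathcal V},\mathcal V)\le\varepsilon$ determines, without access to $c$, a finite-memory correction that is $12\varepsilon$-transferable. This requires $(1-\gamma)^{-1}$ to exceed a threshold that depends only on $n$, $\varepsilon$ and $\tau$.

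**Discussion.** Neither conversion uses data, so both apply under any model of demonstrations. For long horizons, a solver that returns transferable corrections needs as many samples as estimating the feasible set, up to constant factors in the accuracy. The smaller sample bound for IRC in Anonymous (2024) concerns corrections that explain the source expert, which is a different requirement. Part (ii) does not claim optimal memory.

## 6 CONCLUSION

**Summary.** In mixing environments with long horizons, constraints can be embedded in a reward correction that transfers across rewards and dynamics. The price is $\varepsilon^{-\kappa+o(1)}$ memory states, where $\kappa$ is the binding rank. Hard constraints need no memory. For soft constraints, a table of $nk$ costs can be exponentially smaller than the state space of any correction that replaces it.

**Limitations and Future Work.** The bounds differ by polylogarithmic factors, and the horizon requirement is not optimized. The penalties may be polynomially large in $1/\varepsilon$. The lower bound uses environments whose size grows with $1/\varepsilon$, so it does not determine the exponent on a fixed state-action space. It also requires that the agent observe the memory. Nonlinear convex constraints are a natural next case.

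## A PROOFS

For a policy of the corrected MDP, $\mathbb E_\rho$ averages over the transitions

$$(z,s,a,x,z',s')=(z_t,s_t,a_t,x_t,z_{t+1},s_{t+1})$$

with weights $(1-\gamma)\gamma^t$. Telescoping gives, for every function $\Phi$,

$$\mathbb E_\rho[\gamma\Phi(z',s')-\Phi(z,s)]=-(1-\gamma)\,\mathbb E\,\Phi(z_0,s_0). \tag{3}$$

We also use the bound of Hoffman (1952). For a solvable finite system of linear inequalities, the distance from any point to the solution set is at most a constant times the largest violation at that point. The constant depends only on the coefficient matrix and the norm.

### A.1 Hard Constraints and the Role of Mixing

*Proof of Proposition 4.2.* Suppose $\mathcal V=\Delta^{\mathcal X_0}$. Every $c_j$ is then nonpositive on $\mathcal X_0$. A binding constraint must therefore vanish on the support, so $\kappa=0$.

Conversely, let $\mathcal X_0$ be the union of the supports of feasible distributions. By convexity, some $\nu\in\mathcal V$ has support $\mathcal X_0$. Suppose that the point mass at some $x\in\mathcal X_0$ is infeasible. The last feasible point on the segment from $\nu$ to this point mass still has support $\mathcal X_0$. At that point, a constraint with $c_j(x)>0$ binds, so $\kappa\ge1$. Thus $\kappa=0$ implies $\mathcal V=\Delta^{\mathcal X_0}$.

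In this case, a feasible policy pays no penalty. Hence

$$J_r(\hat\pi)-\nu^{\hat\pi}(\mathcal X\setminus\mathcal X_0)/\varepsilon\ \ge\ \mathrm{OPT}(r)\ \ge\ 0.$$

This gives $J_r(\hat\pi)\ge\mathrm{OPT}(r)$ and $\nu^{\hat\pi}(\mathcal X\setminus\mathcal X_0)\le\varepsilon$. Each expected cost is therefore at most $\varepsilon$. ∎

*Mixing cannot be dropped when $\kappa\ge1$.* There are $\nu\in\mathcal V$, $j\in J(\nu)$ and $x^+\in\operatorname{supp}\nu$ with $c_j(x^+)>0$. Create an absorbing state $s_x$ for each $x\in\operatorname{supp}\nu$. At $s_x$, the first action emits $x$ and has reward 1. The second emits a sample from $\nu$ and has reward 0.

If the process starts at $s_x$ with probability $\nu_x$, then $\mathrm{OPT}=1$. Under a successful correction, an optimal policy takes the first action at $s_{x^+}$ with conditional frequency at least $1-\varepsilon/\nu_{x^+}$. Now start surely at $s_{x^+}$. The problem is still feasible, and the same behavior remains optimal for the corrected reward. Its $j$-th cost is at least $c_j(x^+)(1-\varepsilon/\nu_{x^+})$, which exceeds $\varepsilon$ for small $\varepsilon$. ∎

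### A.2 Proofs for the Construction

*Proof of Lemma 4.4.* The jump probabilities are valid because $D\ge Q$. Let $F$ be any function on $\mathcal Z$ with $|F|\le Q$. Under any policy, (3) gives

$$|\mathbb E_\rho\mathcal LF|=D\,\big|\mathbb E_\rho[F(z')-F(z)]\big|=D(1-\gamma)\,\big|\mathbb E_\rho F(z')-F(z_0)\big|\le\eta^2. \tag{4}$$

First run $\pi^\circ$, ignoring the memory. Put $\nu=\nu^{\pi^\circ}$, take $F$ from (2), and let $f=p+\mathcal LF$. The functions $U_x=V_x-\nu_x/(1-\gamma)$ have mean zero under $\mu_0$, so $|U_x|\le\tau$. They satisfy

$$U_x(s)=\mathbb E\big[\mathbb 1(x_t=x)-\nu_x+\gamma U_x(s_{t+1})\mid s_t=s\big].$$

This remains true if we also condition on $z_t$. Define $\Phi(z,s)=\sum_xf(z,x)U_x(s)$. Then $|\Phi|\le nQ\tau$ and $\mathbb E\,\Phi(z_0,s_0)=0$. The last display and (3) give

$$\mathbb E_\rho\Big[f(z,x)-\sum_{\bar x}\nu_{\bar x}f(z,\bar x)\Big]=\mathbb E_\rho[\Phi(z,s)-\gamma\Phi(z,s')]=\gamma\,\mathbb E_\rho[\Phi(z',s')-\Phi(z,s')].$$

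The memory changes with probability at most $Q/D$. The right side is therefore at most $2nQ^2\tau/D=\eta^2$. Together with (2) and (4), this shows that $\mathbb E_\rho\,p\le3\eta^2$ under $\pi^\circ$.

Now let $\hat p$ be the expected charge of an optimal policy $\hat\pi$. Comparison with $\pi^\circ$ gives

$$J_r(\hat\pi)-\hat p/\eta\ \ge\ J_r(\pi^\circ)-3\eta.$$

Since $\hat p\ge0$, the reward bound follows. Since rewards lie in $[0,1]$, we also have $\hat p\le\eta+3\eta^2$. By (1) and (4), each expected cost is at most $\eta+\hat p+\eta^2\le2\eta+4\eta^2\le3\eta$. ∎

*Proof of Lemma 4.5.* Evaluate $g_j$ at a memory state by applying the linear form of its mode to its counters. If overflow moves were carried out without resetting, the drift of $g_j$ would be $g_j(v)$, by linearity. A reset replaces a value of at most $G$ by zero. Hence $\mathcal Lg_j\ge g_j(v)-G\,o$, and (i) gives (1).

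For (2), fix $\nu\in\mathcal V$ and call the mode given by (ii) the *matched* mode. Without resets, the drift of $\cosh(\alpha_iy_i)$ in this mode is

$$v_i\sinh\alpha_i\,\sinh(\alpha_iy_i)+|v_i|\,(\cosh\alpha_i-1)\cosh(\alpha_iy_i).$$

On $(0,1]$ we have $\sinh\alpha\ge\alpha$ and $\cosh\alpha-1\le\alpha^2$. The $\nu$-average of this drift is thus at most

$$\alpha_i^2b_i\big(\cosh(\alpha_iy_i)-|\sinh(\alpha_iy_i)|\big)\le1.$$

Let $H(y)=\sum_i\cosh(\alpha_iy_i)$, so that $H(0)=k$. Since $\cosh(\alpha_iL_i)\ge M+1$, an overflow move would lead to a value $H\ge M+k$.

Set $F=GR\,H(y)/M$ in the matched mode. In a mode that lies $d\in\{1,\dots,R-1\}$ steps before it in the cycle, set $F=GRk/M+Gd$.

In an unmatched mode, each overflow lowers $F$ by $G$ and other moves leave $F$ unchanged. So $p+\mathcal LF=0$ there.

In the matched mode, an overflow leads to the value $GRk/M+G(R-1)$. Without the reset it would lead to at least $GRk/M+GR$. The reset thus lowers the drift by at least $G\,o=p$, and

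$$\mathbb E_\nu[p+\mathcal LF]\le GRk/M\le\eta^2.$$

There is at most one function $F$ per mode. Finally, $H\le k(2M+2)\le4kM$ on the states of the matched mode, which gives $|F|\le4kGR$. ∎

*Proof of Lemma 4.6.* Consider the cone $\mathcal C=\{\omega'\ge0:\sigma_j(\omega')\ge0\text{ for all }j\}$. For every $J'\subseteq[k]$, the set $\{\omega'\in\mathcal C:\sigma_j(\omega')=0\text{ for }j\in J'\}$ contains zero. By Hoffman's bound, there is one constant $A\ge1$ such that every $\omega\in\mathcal C$ lies within $A\max_{j\in J'}\sigma_j(\omega)$ of this set in the supremum norm.

Write $w_j=\sigma_j(\omega)+\eta\in[\eta,2]$. For $t\in[\eta,2]$, define

$$J_t=\{j\in J:w_j\le t\},\qquad I_t=\{x\in I:\omega_x+\eta\le2At\}.$$

Choose $\omega'\in\mathcal C$ within $At$ of $\omega$ at which all constraints in $J_t$ bind. Each $x\in I\setminus I_t$ has $\omega_x>At$, and hence $\omega'_x>0$. If $I\setminus I_t$ is nonempty, normalizing $\omega'$ and applying Definition 3.4 gives

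$$\operatorname{rank}c_{J_t,\,I\setminus I_t}\le\kappa.$$

This inequality is trivial if $I\setminus I_t$ is empty.

The rows of $c_{J_t,I}$ are independent, and deleting a column lowers the rank by at most one. Therefore $|J_t|\le\kappa+|I_t|$. Integrating against $dt/t$ over $[\eta,2]$ yields

$$\sum_{j\in J}\ln\frac2{w_j}\ \le\ \kappa\ln\frac2\eta+\sum_{x\in I}\ln\frac{4A}{\omega_x+\eta}.$$

Exponentiation proves the lemma with $C_0=(4A)^k$. ∎

*Proof of the upper bound in Theorem 4.1.* Put $\eta=\varepsilon/3$. Implicit constants depend only on $c$.

**Step 1: Modes.** Partition $\mathcal V$ by recording the interval that contains each $\nu_x+\eta$ in a geometric grid of ratio 2. Also record the interval that contains each $\sigma_j(\nu)+\eta$ in a geometric grid of ratio $1+1/(2k)$. There are $R=O(\ln^{n+k}(1/\eta))$ nonempty classes.

Create one mode per class and choose a representative $\omega\in\mathcal V$. With $w_j=\sigma_j(\omega)+\eta$, every $\nu$ in the class satisfies

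$$\nu_x\le2(\omega_x+\eta),\qquad\Big|1-\frac{\sigma_j(\nu)+\eta}{w_j}\Big|\le\frac1{2k}. \tag{5}$$

**Step 2: Counters.** Define the $k\times n$ matrix $B_{jx}=c_j(x)(\omega_x+\eta)/w_j$. Let $u_1,\dots,u_k$ be an orthonormal eigenbasis of $BB^\top$, and let $\beta_i=\|B^\top u_i\|_2$. Set

$$d_j(x)=1+\frac{c_j(x)-\eta}{w_j},\qquad v_i(y,x)=u_i\cdot d(x)-\frac{\operatorname{sign}(y_i)}{\sqrt k},\qquad g_j(y)=w_j\sum_iu_{ij}y_i.$$

Orthonormality and the Cauchy–Schwarz inequality give $g_j(v)\ge w_j(d_j(x)-1)=c_j(x)-\eta$. This is condition (i) of Lemma 4.5.

Let $\nu$ be in the class of $\omega$. By (5), $\|\mathbb E_\nu d\|_2\le1/(2\sqrt k)$. Hence $\operatorname{sign}(y_i)\,\mathbb E_\nu v_i\le-1/(2\sqrt k)$ whenever $y_i\ne0$. Using (5) again, together with $0\le1-\eta/w_j\le1$, we obtain

$$\mathbb E_\nu|v_i|\le2\|B^\top u_i\|_1+\sqrt k+1\le b_i:=2\sqrt n\,\beta_i+2\sqrt k.$$

Condition (ii) therefore holds with $\alpha_i=1/(2\sqrt k\,b_i)$.

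We have $L_i=O((1+\beta_i)\ln(2M+2))$ and $\beta_i=O(1/\eta)$. So we may take $G=O(\eta^{-1}\ln(2M+2))$. Condition (iii) holds when $M$ is a sufficiently large constant multiple of $\eta^{-4}$.

**Step 3: Number of states.** Expanding in principal minors and applying the Cauchy–Binet formula gives

$$\prod_i(1+\beta_i)^2\le2^k\det(\mathrm{Id}+BB^\top)=2^k\sum_{|I|=|J|}\det(B_{J,I})^2,$$

where the empty minor equals 1. Each $\det B_{J,I}$ is $\det c_{J,I}$ times the ratio in Lemma 4.6. Hence $\prod_i(1+\beta_i)=O(\eta^{-\kappa})$. Each mode has $O(\eta^{-\kappa}\ln^k(1/\eta))$ states, and multiplying by $R$ gives the claimed bound.

**Step 4: Horizon.** The total rate is $O(1/\eta)$ and $|F|\le4kGR$. Thus we may take $Q=O(GR/\eta)$, which is $\eta^{-2}$ times a polylogarithmic factor. Lemma 4.4 requires a horizon of $4nQ^3\tau/\eta^4=O(\tau\eta^{-11})$. Applying it with a τ-mixing optimal constrained policy as $\pi^\circ$ proves ε-transferability. ∎

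*Proof of the upper bound in Theorem 4.3.* Put $\eta=\varepsilon/3$ and use one mode with $g_j(y)=y_j$. Let $v_j=c_j(x)-\eta$ if $y_j>0$, and $v_j=\max\{c_j(x)-\eta,0\}$ otherwise. The counters remain nonnegative. Conditions (i) and (ii) of Lemma 4.5 hold with $b_j=2$ and $\alpha_j=\eta/2$.

Let $t=4k/\eta$ and $M=t^4$. All $L_j$ then equal some $L\le11\ln t/\eta$, and we may take $G=L$. Since $kG\le3t^2\le\eta^2M$, condition (iii) holds. There are at most $L^k$ states, as claimed.

Here $Q=O(k^2L)$, with an absolute constant. The horizon required by Lemma 4.4 thus depends only on $k,n,\varepsilon,\tau$. It satisfies the condition of Theorem 4.1 after enlarging $C$. ∎

### A.3 Proofs for the Lower Bound

*Proof of Lemma 4.7.* Let $y_1,\dots,y_{m'}$ be the distinct values of $g$, so $m'\le m$. For $\psi\in\mathbb R^{m'}$ and $\theta$ uniform on $\Theta$, consider

$$\Psi(\psi)=\mathbb E_\theta\max_i(\theta\cdot y_i-\psi_i)+\frac1{m'}\sum_i\psi_i.$$

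Adding a constant to $\psi$ leaves $\Psi$ unchanged. If $\min_i\psi_i=0$, then $\Psi(\psi)\ge\max_i\psi_i/m'-\max_i\|y_i\|_\infty$. Thus $\Psi$ has a minimizer.

Let $K_i$ be the set of $\theta\in\Theta$ at which index $i$ attains the maximum. Ties have measure zero, so $\Psi$ is differentiable, with $\partial_i\Psi=1/m'-\kappa!\operatorname{vol}K_i$. At the minimizer, every cell has volume $1/(m'\kappa!)$. Assign $\psi_i$ and $K_i$ to each state $z$ with $g(z)=y_i$. The required inequality is the definition of $K_i$. ∎

*Proof of Theorem 4.8.* Since $\chi\le1$, we may assume $m\le\varepsilon^{-\kappa}$. For any real task reward $r$, let $W(r)$ be the normalized optimal value of the corrected MDP. Let

$$\bar TF(z,s,a)=\gamma\sum_{z'}T(z'\mid z,s,a)F(z')+(1-\gamma)F(z_0).$$

By (3), $\mathbb E_\rho[\bar TF-F(z)]=0$ under every policy. Moreover, under $\rho$ the state $s$ is uniform and independent of $z$.

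**Step 1: The memory tracks the costs.** The reward $(1+c_j(a))/2$ lies in $[0,1]$ and has the same optimal policies as $c_j(a)/2$. These policies have $j$-th cost at most $\varepsilon$, and their expected correction is at most $W(0)$. Hence

$$W(c_j/2)\le W(0)+\varepsilon/2. \tag{6}$$

Let $V^0$ and $V^j$ be the unnormalized optimal value functions for the task rewards $0$ and $c_j/2$. For $j\in J$, define

$$\phi_j(z,s)=2\big(V^0(z,s)-V^j(z,s)\big),\qquad g_j(z)=\frac1N\sum_s\phi_j(z,s).$$

Define also the nonnegative Bellman gap

$$\delta(z,s,a)=V^0(z,s)-\Delta r(z,s,a)-\gamma\,\mathbb E[V^0(z',s')\mid z,s,a].$$

The Bellman inequality $V^j(z,s)\ge c_j(a)/2+\Delta r(z,s,a)+\gamma\,\mathbb E[V^j(z',s')\mid z,s,a]$ rearranges to

$$\gamma\,\mathbb E[g_j(z')\mid z,s,a]\ \ge\ c_j(a)+\phi_j(z,s)-2\delta(z,s,a).$$

By (6), $(1-\gamma)g_j(z_0)\ge-\varepsilon$. Put $e(z,s)=\phi(z,s)-g(z)$, which averages to zero over $s$. Coordinatewise, we obtain

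$$\bar Tg-g(z)\ \ge\ c_J(a)+e(z,s)-(2\delta+\varepsilon)\mathbf 1. \tag{7}$$

**Step 2: A scalar potential.** Apply Lemma 4.7 to $g$, and write $h_z=h_{K_z}$. For each $\theta\in K_z$, we have $\bar T\psi-\psi(z)\ge\theta\cdot(\bar Tg-g(z))$. The vector $\theta$ is nonnegative and has sum at most one. We may therefore insert (7) and maximize over $\theta$, which gives

$$\bar T\psi-\psi(z)\ \ge\ h_z\big(c_J(a)+e(z,s)\big)-2\delta-\varepsilon.$$

The left side has mean zero. Thus every policy satisfies

$$\mathbb E_\rho\,h_z\big(c_J(a)+e(z,s)\big)\le2\,\mathbb E_\rho\delta+\varepsilon. \tag{8}$$

Each $h_z$ is convex and 1-Lipschitz in the supremum norm.

**Step 3: A task that the memory cannot anticipate.** Draw $f(s)\sim\nu$ independently for each state $s$. The objects $e$ and $h_z$ were defined before this draw. Set

$$Y_z=\frac1N\sum_sh_z\big(c_J(f(s))+e(z,s)\big).$$

Jensen's inequality over $s$ gives

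$$\mathbb E_fY_z\ \ge\ \mathbb E_{x\sim\nu}\,h_z(c_J(x))\ \ge\ \chi\,m^{-1/\kappa}.$$

The summands are independent, and each has range at most 2. By Hoeffding's inequality, the probability that some $Y_z$ falls more than $\varepsilon$ below its mean is at most $me^{-N\varepsilon^2/2}\le e^{-2n}$.

The empirical distribution of $f$ has expected total variation distance at most $\frac12\sqrt{n/N}\le\varepsilon/4$ from $\nu$. This distance exceeds $\varepsilon$ with probability at most $1/4$. We can therefore fix $f$ such that the distance is at most $\varepsilon$ and

$$Y_z\ge\chi\,m^{-1/\kappa}-\varepsilon\quad\text{for every }z. \tag{9}$$

Let $r_f(s,a)=\mathbb 1(a=f(s))$. Relabel $f(s)$ through a maximal coupling of its empirical distribution with $\nu$. The resulting policy has label frequencies $\nu$ and reward at least $1-\varepsilon$. Hence $\mathrm{OPT}(r_f)\ge1-\varepsilon$.

**Step 4: Performing this task must be cheap.** The function $t\mapsto W(tr_f)$ is convex and Lipschitz. Wherever it is differentiable, its derivative is $J_{r_f}(\hat\pi_t)$, where $\hat\pi_t$ is optimal for the task reward $tr_f$. For $0<t\le1$, success of the correction implies

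$$J_{r_f}(\hat\pi_t)\ge\mathrm{OPT}(r_f)-\min\{1,\varepsilon/t\}.$$

Integrating over $t$ gives $W(r_f)-W(0)\ge1-2\varepsilon-\varepsilon\ln(1/\varepsilon)$.

Let $\rho$ now belong to an optimal policy for $r_f$. Applying (3) to $V^0$ shows that its expected correction is $W(0)-\mathbb E_\rho\delta$. Its task reward is $1-\rho(a\ne f(s))$. Therefore

$$\mathbb E_\rho\delta+\rho(a\ne f(s))\le2\varepsilon+\varepsilon\ln(1/\varepsilon). \tag{10}$$

**Step 5: Conclusion.** Replacing $a$ by $f(s)$ changes the left side of (8) by at most $2\rho(a\ne f(s))$. Since $s$ is uniform and independent of $z$, the new left side equals $\sum_z\rho(z)Y_z$. Combining (8), (9) and (10) yields

$$\chi\,m^{-1/\kappa}-\varepsilon\ \le\ 5\varepsilon+2\varepsilon\ln(1/\varepsilon).$$

Rearranging proves the theorem. ∎

*Proof of Lemma 4.9.* For $\theta,\theta'\in K$ and any $u$,

$$h_K(u)\ge\tfrac12(\theta+\theta')\cdot u+\tfrac12|(\theta-\theta')\cdot u|.$$

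Since $\mathbb E_\nu c_J=0$, we get $\mathbb E_\nu h_K(c_J)\ge\frac12\mathbb E_\nu|(\theta-\theta')\cdot c_J|$. By the full row rank, the right side is a norm of $\theta-\theta'$. The diameter of $K$ in the supremum norm is at least $(\operatorname{vol}K)^{1/\kappa}$. Equivalence of norms gives $\chi>0$.

In both examples, all $k$ constraints bind under the uniform distribution and the cost vectors span $\mathbb R^k$. So $\kappa=k$.

For the cube, let $w=\mathbb E_\nu h_K(x)$. Let $K'$ be the Minkowski average of the $2^k$ coordinate reflections of $K$. Then $h_{K'}(x)=w$ for every sign vector $x$, so $K'$ lies in the $\ell_1$ ball of radius $w$. The Brunn–Minkowski inequality gives $\operatorname{vol}K\le\operatorname{vol}K'\le(2w)^k/k!$. Hence $\chi\ge1/2$.

For a Hadamard matrix with rows $x_i$, let $\ell_i=h_K(x_i)+h_K(-x_i)$. The matrix has determinant $\pm k^{k/2}$, so $k^{k/2}\operatorname{vol}K\le\prod_i\ell_i$. By the arithmetic–geometric mean inequality and $k!\le k^k$,

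$$\mathbb E_\nu h_K=\frac1{2k}\sum_i\ell_i\ \ge\ \frac{\sqrt k}2(\operatorname{vol}K)^{1/k}\ \ge\ \frac{(k!\operatorname{vol}K)^{1/k}}{2\sqrt k}.\qquad∎$$

An ε-transferable correction is, in particular, an informed correction that succeeds in the environment of Theorem 4.8 for every reward. The lower bounds in Theorems 4.1 and 4.3 therefore follow from Theorem 4.8 and Lemma 4.9. The case $\kappa=0$ is immediate.

### A.4 Proof for Training Efficiency

*Proof of Proposition 5.1.* By the minimax theorem, the total variation distance from $\nu$ to a compact convex set $\mathcal U\subseteq\Delta^{\mathcal X}$ equals

$$\max_{\theta\in[0,1]^{\mathcal X}}\big(\theta\cdot\nu-h_{\mathcal U}(\theta)\big).$$

(i) Consider the one-state environment in which the agent chooses the label. Let $\widehat{\mathcal V}$ be the closed convex hull of the label frequencies of all optimal policies of the corrected MDP, over all $r\in[0,1]^{\mathcal X}$.

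Every point of $\widehat{\mathcal V}$ violates each constraint by at most $\varepsilon$. By Hoffman's bound, it lies within $O(\varepsilon)$ of $\mathcal V$. Near-optimality gives $h_{\widehat{\mathcal V}}(r)\ge h_{\mathcal V}(r)-\varepsilon$ for all such $r$. Hence every point of $\mathcal V$ lies within $\varepsilon$ of $\widehat{\mathcal V}$.

(ii) Fix a finite ε-net of $[0,1]^{\mathcal X}$ in the supremum norm. For each $\theta$ in the net, introduce the cost

$$\hat c_\theta(x)=\tfrac12\big(\theta_x-h_{\widehat{\mathcal V}}(\theta)-\varepsilon\big)\in[-1,1].$$

Every $\nu\in\mathcal V$ satisfies these constraints. Build the correction of Theorem 4.3 for them. Its horizon threshold depends only on $n$, $\varepsilon$ and $\tau$.

Apply Lemma 4.4, taking as $\pi^\circ$ a τ-mixing optimal policy for the true constraints. Every optimal policy $\hat\pi$ of the corrected MDP has reward at least $\mathrm{OPT}(r)-\varepsilon$. For $\theta$ in the net, it also satisfies

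$$\theta\cdot\nu^{\hat\pi}\le h_{\widehat{\mathcal V}}(\theta)+3\varepsilon\le h_{\mathcal V}(\theta)+4\varepsilon.$$

It follows that $\theta\cdot\nu^{\hat\pi}\le h_{\mathcal V}(\theta)+6\varepsilon$ for all $\theta\in[0,1]^{\mathcal X}$. Take $\theta=(1+c_j)/2$, for which $h_{\mathcal V}(\theta)\le1/2$. The $j$-th expected cost is then at most $12\varepsilon$. ∎
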